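# Minimax Rates for Nonparametric Empirical Bayes under Arbitrary Heteroscedastic Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how hard it is to denoise a Gaussian location mixture when each of $n$ observations has its own known noise covariance. The dimension is fixed and the unknown prior lies in the unit ball, but the covariances are arbitrary positive definite matrices. Up to powers of $\log n$ and an additive $O(1/n)$, the minimax squared Hellinger risk and the minimax regret in the noise-weighted norm both equal $K/n$, where $K$ solves one explicit scalar equation in the covariances. The constants depend only on the dimension. The same rate holds for ordinary squared-error regret when the largest eigenvalue of each covariance is of order one.

The formula shows that the orientation of the noise can change the exponent of the rate. If each observation resolves $D\le n$ cells, a common covariance gives the rate $D/n$. Randomly rotated copies of that covariance can give $\sqrt{D/n}$, and no design with the same resolutions is worse.

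## 1 Introduction

Scientific measurements are often precise in some directions and poor in others, and the precise directions change from one object to the next. Stellar velocities, whose errors depend on the line of sight, are a standard example [Bovy et al., 2011]. The corresponding empirical Bayes model is

$$X_i=\theta_i+Z_i,\qquad \theta_i\overset{\rm iid}{\sim}G,\qquad Z_i\overset{\rm ind}{\sim}\mathcal N(0,\Sigma_i),\qquad i=1,\dots,n. \tag{1}$$

The matrices $\Sigma_1,\dots,\Sigma_n$, which we call the *design*, are known. The prior $G$ on $\mathbb R^d$ is not. Write $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density and $f_{G,i}=G*\varphi_{\Sigma_i}$. The aim is to estimate these densities and to imitate the oracle denoiser

$$\theta_i^G:=\mathbb E_G[\theta_i\mid X_i]=X_i+\Sigma_i\nabla\log f_{G,i}(X_i).$$

Soloff et al. [2025] obtain rates $\mathrm{polylog}(n)/n$ for the nonparametric maximum likelihood estimator (NPMLE). Chen and Cui [2025] obtain such rates for a score-based diffusion estimator of $G$. Both assume $\underline\sigma I\preceq\Sigma_i\preceq\bar\sigma I$ and let their constants depend on these bounds. Chen and Cui list ill-conditioned noise as a limitation of the theory.

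Under this assumption, heteroscedasticity has no effect on the exponent of the rate. The theory therefore cannot say what heteroscedasticity costs, or which features of a design determine the cost. We answer both questions for every design.

### 1.1 Our Methods and Contributions

**Counting visible frequencies.** Let $G$ be supported on the unit ball $B$. Observation $i$ is informative about the Fourier transform of $G$ mainly on the ellipsoid

$$E_i:=\{\xi:\|\xi\|_i\le1\},\qquad \|\xi\|_i^2:=\xi^\top(I+\Sigma_i^{-1})^{-1}\xi.$$

Throughout, Lebesgue measure in the variable $\xi$ is scaled so that $B$ has volume one. Then $E_i\supseteq B$ has volume

$$D_i:=\det(I+\Sigma_i^{-1})^{1/2},$$

roughly the number of cells of $B$ that observation $i$ can distinguish. We define the *effective dimension* of the design as the solution $K$ of

$$K=F(K),\qquad F(t):=\int_{\mathbb R^d}\min\Big\{1,\ \sum_{i=1}^n\frac{\mathbf 1\{\xi\in E_i\}}{t+D_i}\Big\}\,d\xi. \tag{2}$$

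The solution exists and is unique because $F$ is positive, continuous and nonincreasing. A frequency counts fully in (2) when enough observations see it, and fractionally otherwise. Theorem 1 shows that the minimax rate is $K/n$, up to logarithmic factors and an additive $O(1/n)$.

**The cost of orientation.** Let $d=2$ and give every $\Sigma_i$ the eigenvalues $1$ and $1/n$. If the covariances are equal, the minimax squared-error regret is $n^{-1/2}$ up to logarithms. If they are rotated independently and uniformly, it is $n^{-1/4}$ up to logarithms, with probability tending to one. Counting cells at the scale of the smallest eigenvalue gives no convergence in either case.

**Proof ideas.** For the upper bound, we replace $G$ by a sparse prior that exactly preserves the frequencies seen by many observations. A dimension count bounds the remaining error, whatever the geometry of $G$. For the lower bound, we perturb the weights of a random lattice. Aliasing lets each parameter drive many rarely seen frequencies while the prior stays nonnegative.

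### 1.2 Related Work

**Rates for Gaussian empirical Bayes.** The homoscedastic theory includes Jiang and Zhang [2009], Saha and Guntuboyina [2020], and the lower bounds of Polyanskiy and Wu [2021]. Liu [2026] obtains sharp score estimation rates under tail constraints, uniformly in the scale of the prior, for a common isotropic covariance. Han et al. [2026] treat widely varying unknown variances when estimating a common mean. These results do not cover observation-specific ill-conditioned matrices. Heteroscedastic deconvolution [Delaigle and Meister, 2008] and tomography [Johnstone and Silverman, 1990] estimate a smooth latent density, whereas our priors may be singular.

**Techniques.** Our sparsification lemma combines the ideas of Carathéodory's theorem and Maurey's lemma [Pisier, 1981]. It is a deterministic relative of the rounding method of Bansal [2019]. The passage from covers to risk and information bounds follows Barron and Cover [1991] and Yang and Barron [1999]. Perturbing a Gaussian prior follows Polyanskiy and Wu [2021]. The lattices come from numerical integration [Sloan and Joe, 1994], and we use the van Trees inequality [Gill and Levit, 1995].

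## 2 G-Modeling with a Design-Dependent Number of Atoms

Fitting a discrete prior is one of the numerical strategies of Chen and Cui [2025]. Equation (2) tells us how many atoms suffice.

Put $L=\log n$ and $\mathcal I=\{i:D_i<2K\}$. Let $\Gamma\subset B$ be an $n^{-2}$-net with at most $(3n^2)^d$ points, and let $U$ be uniform on $\Gamma$. Let $\mathcal G$ consist of the priors

$$(1-1/n)H_0+U/n,$$

where $H_0$ has at most $C_0KL^d$ atoms, all in $\Gamma$, with weights in $n^{-3}\mathbb Z$. Here $C_0$ is a large constant depending on $d$.

**Learning the prior.** Assign the indices to two folds by independent fair coins. In each fold, maximize over $\mathcal G$ the likelihood of the observations whose indices lie in $\mathcal I$. Either fit serves for density estimation.

**Denoising the observations.** Given a prior $H$, let $p$ be the density of $\Sigma_i^{-1/2}X_i$ under $H$. Define the regularized score

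$$s_{H,i}(x):=\Sigma_i^{-1/2}\,\frac{\nabla p}{p\vee\rho}\big(\Sigma_i^{-1/2}x\big),\qquad \rho:=(2\pi)^{-d/2}n^{-4d-4}.$$

For $i\in\mathcal I$, set $\hat\theta_i=X_i+\Sigma_is_{\hat G,i}(X_i)$, where $\hat G$ is fitted on the fold not containing $i$. For $i\notin\mathcal I$, set $\hat\theta_i=X_i$.

## 3 Theoretical Guarantees

Let $\mathfrak H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$ and $\|v\|_S^2=v^\top Sv$. We study three minimax risks, with suprema over all priors on $B$:

$$\begin{aligned}
\mathcal R_{\rm H}&:=\inf_{\hat f}\sup_G\frac1n\sum_i\mathbb E\,\mathfrak H^2(\hat f_i,f_{G,i}),\\
\mathcal R_{\rm F}&:=\inf_{\hat\theta}\sup_G\frac1n\sum_i\mathbb E\|\hat\theta_i-\theta_i^G\|^2_{\Sigma_i^{-1}},\\
\mathcal R_{2}&:=\inf_{\hat\theta}\sup_G\frac1n\sum_i\mathbb E\|\hat\theta_i-\theta_i^G\|_2^2.
\end{aligned}$$

The last two are excess risks over the oracle. By Tweedie's formula, $\mathcal R_{\rm F}$ is also a score estimation risk in the $\Sigma_i$-weighted norm of Chen and Cui's objective. Priors on a ball of another radius are covered by rescaling.

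**Theorem 1 (Arbitrary designs).** *There are $c,C>0$, depending only on $d$, such that for all $n\ge2$, all positive definite $\Sigma_1,\dots,\Sigma_n$, and $\mathcal R\in\{\mathcal R_{\rm H},\mathcal R_{\rm F}\}$,*

$$\frac{c\,K}{n(\log n)^{2d+8}}-\frac Cn\ \le\ \mathcal R\ \le\ \frac{C\,K(\log n)^{d+4}}{n}. \tag{3}$$

*If $\bar\sigma^{-1}\le\lambda_{\max}(\Sigma_i)\le\bar\sigma$ for all $i$, then (3) also holds for $\mathcal R_2$, with constants depending on $d$ and $\bar\sigma$. The estimator of Section 2 attains the upper bounds. For $\mathcal R_{\rm H}$, the exponent $d+4$ improves to $d+1$.*

Some additive term is needed, since $\mathcal R_{\rm H}$ and $\mathcal R_{\rm F}$ vanish as the noise becomes infinite in every direction. If $\Sigma_i\succeq\underline\sigma I$ for a fixed $\underline\sigma>0$, then $K=O(1)$ and we recover the near-parametric rate. The next result evaluates $K$ beyond that case.

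**Theorem 2 (Aligned and rotated noise).** *With constants depending only on $d$, the following hold.*

1. *Every design satisfies $K\le(\sum_iD_i)^{1/2}$.*
2. *Let $h$ be the largest integer such that at least $h$ of the $D_i$ are at least $h$. If the $\Sigma_i$ commute, then $h/3\le K\le Ch\log^{d-1}(2h)$.*
3. *Let $\Sigma_i=O_i\Sigma O_i^\top$, with independent Haar orthogonal matrices $O_i$. Put*
$$D=\det(I+\Sigma^{-1})^{1/2},\qquad \alpha=\big(1+\lambda_{\min}(\Sigma)^{-1}\big)^{1/2},\qquad K_0=\min\{n,\sqrt{nD},\alpha^d\}.$$
*Then $cK_0\le K\le K_0$ with probability at least $1-C/K_0$.*

Up to the terms in (3), one noise spectrum therefore gives two different rates:

$$\text{aligned: }\ \min\Big\{1,\frac Dn\Big\},\qquad\quad \text{rotated: }\ \min\Big\{1,\sqrt{\frac Dn},\frac{\alpha^d}{n}\Big\}.$$

Learning begins at $n\approx D$ in both cases. Under rotation, the rate stays at its worst possible value $\sqrt{D/n}$ until $n\approx\alpha^{2d}/D$.

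## 4 Discussions, Limitations, and Future Work

The difficulty of model (1) depends on how the frequency ellipsoids overlap. The eigenvalues of the covariances do not determine it.

**Limitations.** The dimension is fixed, the prior has bounded support, and the logarithmic factors are not sharp. The formula for $\mathcal R_2$ needs a condition on the largest eigenvalues: enormous noise in a common direction leaves constant squared-error regret even when $K$ is bounded. Our estimator solves a nonconvex problem, and we make no claim about its running time. We do not know whether the NPMLE or the finite-horizon diffusion estimator attains $K/n$ for every design.

**Broader implications.** Since $K$ depends only on the reported covariances, it can be computed before fitting a prior, or used to compare planned surveys.

# Supplemental Material

## A Proofs of Results in Section 3

Constants depend only on $d$, and also on $\bar\sigma$ when $\mathcal R_2$ is concerned. In proving Theorem 1 we may take $n$ large, since bounded $n$ is absorbed by the constants.

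### A.1 Properties of the effective dimension

**Lemma 1.** *(a) We have $1/2\le K<n$, and at most $3K$ indices lie outside $\mathcal I$.*

*(b) Let $\Xi\subset\mathbb R^d$ be 1-separated and $R\ge1$. Then*

$$\#(\Xi\cap RE_i)\le(4R)^dD_i,\qquad \sum_{\xi\in\Xi}e^{-\|\xi\|_i^2/R^2}\le CR^dD_i.$$

*If $N\ge K+D_i$ for all $i$ in a set $\mathcal S$, then*

$$\sum_{\xi\in\Xi}\min\Big\{1,\frac{\#\{i\in\mathcal S:\xi\in RE_i\}}N\Big\}\le(4R)^dK. \tag{4}$$

*Proof.* Equation (2) gives $1/(K+1)\le K\le\sum_iD_i/(K+D_i)<n$. The set where the sum in (2) exceeds one has volume at most $K$. Outside this set, an index with $D_i\ge2K$ contributes at least $(D_i-K)/(D_i+K)\ge1/3$ to the integral. This proves (a).

The balls of radius $1/2$ around points of $\Xi$ are disjoint and have volume $2^{-d}$. If $\xi\in RE_i$, its ball lies in $2RE_i$. Comparing sums with integrals gives the first bound and (4). The Gaussian sum follows by splitting into dyadic shells. ∎

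### A.2 Control of the approximation error

**Lemma 2 (Sparsification with exact moments).** *Let $G$ be a finitely supported probability measure, $V$ a space of real functions of dimension at most $p$ containing the constants, and $\Phi$ a map into a Hilbert space. For each integer $N\ge1$ there is a probability measure $H$ on at most $N+2p$ points of $\operatorname{supp}G$ that agrees with $G$ on $V$ and satisfies*

$$\Big\|\int\Phi\,d(H-G)\Big\|^2\le\frac4N\int\|\Phi\|^2dG.$$

*Proof.* Repeating atoms if necessary, write $G=\sum_jw_j^0\delta_{\theta_j}$ with $w_j^0\le1/N$. Put $\Phi_j=\Phi(\theta_j)$ and $b_j=\|\Phi_j\|^2+\int\|\Phi\|^2dG$. If $\Phi$ vanishes on the support, take $b_j=1$; the error bound is then trivial.

Among weights $w_j\in[0,1/N]$ with the same $V$-moments as $w^0$, minimize

$$\Big\|\sum_j(w_j-w_j^0)\Phi_j\Big\|^2+2\sum_jb_jw_j(1/N-w_j).$$

Comparison with $w^0$ gives the error bound.

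At most $N$ weights of the minimizer equal $1/N$. Let $S$ index those in $(0,1/N)$. Second-order optimality gives $\|\sum_jv_j\Phi_j\|^2\ge2\sum_jb_jv_j^2$ on a subspace of $\mathbb R^S$ of codimension at most $p$. The Gram matrix of $(\Phi_j/\sqrt{b_j})_{j\in S}$ thus has at least $|S|-p$ eigenvalues of size at least 2. Its trace is at most $|S|$, so $|S|\le2p$. ∎

**Lemma 3 (Covering).** *We have $\log|\mathcal G|\le CKL^{d+1}$. For every prior $G$ on $B$, some $H\in\mathcal G$ satisfies*

$$\sum_{i\in\mathcal I}\mathrm{KL}(f_{G,i}\|f_{H,i})\le CKL^{d+1}.$$

*Proof.* The first claim follows by counting atoms and weights. We prove the second in three steps.

**Approximating the kernel.** Let $A$ be a large constant, $R=4AL$, and $w(\theta)=e^{-AL\|\theta\|_2^2/2}$. Fix $i\in\mathcal I$ and $x$, and write $k_{i,x}(\theta)=\varphi_{\Sigma_i}(x-\theta)$.

The Gaussian function $wk_{i,x}/\varphi_{\Sigma_i}(0)$ is at most $w$. Its Fourier transform is bounded in modulus by $e^{-\|\xi\|_i^2/(2AL)}$. Periodizing it over $2\pi\mathbb Z^d$ changes it on $B$ by at most $Ce^{-2AL}$. By Lemma 1, discarding the frequencies outside $RE_i$ changes it by at most $CD_i(AL)^{d/2}e^{-4AL}$.

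Since $w\ge e^{-AL/2}$ on $B$ and $D_i\le2n$, the function $k_{i,x}$ is uniformly within $n^{-A}\varphi_{\Sigma_i}(0)$, on $B$, of

$$\operatorname{span}\{e^{\mathrm i\xi\cdot\theta}/w(\theta):\xi\in\mathbb Z^d\cap RE_i\}. \tag{5}$$

**Counting dimensions.** Let $\Lambda$ be the set of $\xi\in\mathbb Z^d$ lying in more than $3K$ of the sets $RE_i$, $i\in\mathcal I$. Put $r_i=\#((\mathbb Z^d\cap RE_i)\setminus\Lambda)$. By (4),

$$|\Lambda|\le CKL^d,\qquad \sum_{i\in\mathcal I}r_i\le CK^2L^d.$$

Let $V$ be the real functions in the span of $1$ and $e^{\mathrm i\xi\cdot\theta}/w$, $\xi\in\Lambda$. Let $V_i$ be obtained by adding the real functions in (5). The frequency sets are symmetric, so $\dim V\le|\Lambda|+1$, and $V_i$ has at most $r_i$ additional dimensions.

Move the mass of $G$ to nearest points of $\Gamma$, obtaining $G_0$. Put $\bar f_i=f_{G_0,i}+f_{U,i}/n$. All distances and inner products in this step are in $L^2(G_0)$. On $\Gamma$ we have $k_{i,x}\le|\Gamma|f_{U,i}(x)$. Using $\min(u^2,v^2)\le u^{1/2}v^{3/2}$, we get

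$$\int\frac{\operatorname{dist}^2(k_{i,x},V_i)}{\bar f_i(x)}dx\le n^{1-A/2}|\Gamma|^{3/2}\int\sqrt{\varphi_{\Sigma_i}(0)f_{U,i}}\le2^{d/2}n^{1-A/2}|\Gamma|^2\le\frac1n$$

for $A$ large. For any unit vector $e\in L^2(G_0)$, Cauchy–Schwarz gives

$$\int\frac{\langle k_{i,x},e\rangle^2}{\bar f_i(x)}dx\le\iint k_{i,x}\,e^2\,dG_0\,dx=1.$$

Summing over an orthonormal basis of $V_i\ominus V$ yields

$$\int\frac{\operatorname{dist}^2(k_{i,x},V)}{\bar f_i(x)}dx\le r_i+\frac1n. \tag{6}$$

**Sparsifying.** Let $\Pi$ be the orthogonal projection onto $V$. Apply Lemma 2 to $G_0$ with $N=\lceil K\rceil$ and

$$\Phi(\theta)=\Big(\frac{(k_{i,x}-\Pi k_{i,x})(\theta)}{\sqrt{\bar f_i(x)}}\Big)_{i,x}\in L^2(\mathcal I\times\mathbb R^d).$$

This gives $H_0$ with at most $CKL^d$ atoms. Its $V$-moments match those of $G_0$, so (6) implies

$$\sum_{i\in\mathcal I}\int\frac{(f_{H_0,i}-f_{G_0,i})^2}{\bar f_i}\le CKL^d.$$

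The left side bounds the summed squared Hellinger distances after both priors are mixed with $U$ at weight $1/n$.

Mixing costs at most $1/n$ per index in $\mathfrak H^2$. Rounding the weights costs at most $CKL^d/n^3$ per index. The move to $\Gamma$ has length at most $D_i/n^2\le2/n$ in the $\Sigma_i^{-1}$-norm, and so costs $O(n^{-2})$. Hence some $H\in\mathcal G$ has $\sum_{\mathcal I}\mathfrak H^2(f_{G,i},f_{H,i})\le CKL^d$.

Finally, splitting at $p/q=T\ge e$ gives

$$\mathrm{KL}(p\|q)\le C\log T\cdot\mathfrak H^2(p,q)+\frac{\log T}T\int\frac{p^2}q.$$

Convexity and comparison with the nearest net point give $\int f_{G,i}^2/f_{H,i}\le n|\Gamma|e^{4/n^2}$. Taking $T$ to be a large power of $n$ finishes the proof. ∎

### A.3 Upper bounds

We use the following result of Saha and Guntuboyina [2020, Theorem E.1]. If $p,q$ are location mixtures of $\mathcal N(0,I)$ and $0<\rho\le(2\pi)^{-d/2}e^{-1/2}$, then

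$$\int\Big\|\frac{\nabla p}{p\vee\rho}-\frac{\nabla q}{q\vee\rho}\Big\|_2^2p\le C\max\Big\{\log^3\frac{(2\pi)^{-d/2}}\rho,\ |\log\mathfrak H(p,q)|\Big\}\mathfrak H^2(p,q).$$

Suppose $D_i\le n^2$, and let $p$ be the density of $\Sigma_i^{-1/2}X_i$. Its mixing measure lies in a ball of radius $n^2$, so

$$\int_{p<\rho}p\le\sqrt\rho\int\sqrt p\le Cn^{-2}.$$

The score of $p$ is a conditional expectation of a standard Gaussian vector and therefore has bounded fourth moment. By Cauchy–Schwarz, regularizing it costs at most $C/n$. Thus, for every prior $H$,

$$\int\|s_{H,i}-\nabla\log f_{G,i}\|_{\Sigma_i}^2f_{G,i}\le CL^3\,\mathfrak H^2(f_{G,i},f_{H,i})+\frac Cn. \tag{7}$$

Let $\ell(H)$ be one fold's log-likelihood ratio of $H$ against $G$, and put $\Delta(H)=\sum_{\mathcal I}\mathfrak H^2(f_{G,i},f_{H,i})$. Averaging over the data and the coins gives

$$\mathbb Ee^{\ell(H)/2}=\prod_{i\in\mathcal I}\big(1-\tfrac12\mathfrak H^2(f_{G,i},f_{H,i})\big)\le e^{-\Delta(H)/2}.$$

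Summing over $\mathcal G$ and applying Jensen's inequality gives $\mathbb E[\ell(\hat G)+\Delta(\hat G)]\le2\log|\mathcal G|$. By Lemma 3 and optimality, $\mathbb E\ell(\hat G)\ge-CKL^{d+1}$. Therefore $\mathbb E\Delta(\hat G)\le CKL^{d+1}$.

At most $3K$ indices lie outside $\mathcal I$. Each contributes at most 1 to the total Hellinger loss and at most $d$ to the total weighted regret. Given the coins, $X_i$ is independent of the fit used to denoise it, so (7) proves the bound on $\mathcal R_{\rm F}$. The bound on $\mathcal R_2$ follows from $\|v\|_2^2\le\bar\sigma\|v\|_{\Sigma_i^{-1}}^2$. ∎

### A.4 Lower bound when many observations are very precise

Viewed as a function of $X_i$, any denoiser $\hat\theta_i$ defines a score estimate $\hat s_i(x)=\Sigma_i^{-1}(\hat\theta_i(x)-x)$ built from the other observations. It therefore suffices to bound from below the total loss

$$\sum_i\mathbb E\int\|\hat s_i-\nabla\log f_{G,i}\|_{\Sigma_i}^2f_{G,i}, \tag{8}$$

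where we now let $\hat s_i$ use the whole sample. Each term is an excess denoising risk on a fresh pair $(\theta,X)$. For $\mathcal R_2$, replace the weight $\Sigma_i$ by $\Sigma_i^2$.

Let $\mathcal J=\{i:D_i\le KL^{d+3}\}$. In this subsection, assume $|\mathcal J^c|\ge K/2$. Let $G$ be the empirical measure of $N=\lceil KL^{d+2}\rceil$ independent uniform points of $B$. Reveal to the statistician the labels and atoms behind the observations outside $\mathcal I$.

**The data say little about a fresh signal.** Compare the law of $(X_i)_{i\in\mathcal I}$ with the uniform mixture of the laws indexed by $\mathcal G$. Lemma 3 shows that these observations carry at most $CKL^{d+1}$ nats about the hidden atoms, conditionally on what was revealed.

The hidden atoms are independent, so their average individual information is $O(1/L)$. A fresh $\theta\sim G$ is a revealed atom with probability at most $3K/N$. By Pinsker's inequality, the joint law of the data and $\theta$ is within $o(1)$ in total variation of the law $\mathbb Q$ under which $\theta$ is uniform on $B$ and independent of the data.

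**The oracle identifies the signal.** Fix $i\notin\mathcal J$. Let $X=\theta+\Sigma_i^{1/2}Z$ with $Z\sim\mathcal N(0,I)$, and let $u_i$ be the density of $X$ under $\mathbb Q$. The uniform density on $B$ is at most $C\varphi_I$, so $u_i\le C\varphi_{\Sigma_i}(0)/D_i$.

The true atom contributes

$$N^{-1}\varphi_{\Sigma_i}(0)e^{-\|Z\|_2^2/2}\ge cLe^{-\|Z\|_2^2/2}u_i(X) \tag{9}$$

to $f_{G,i}(X)$. The other atoms contribute at most $u_i(X)$ in conditional expectation. Hence a draw from the oracle posterior equals $\theta$ with probability $1-o(1)$. The standardized noise $Z'$ implied by that draw is standard Gaussian. By Cauchy–Schwarz, the weighted oracle risk is at most $\mathbb E\|Z-Z'\|_2^2=o(1)$.

**The statistician does not.** Since $D_i$ is large, there is a vector $v$ with $\|v\|_2\le1/2$ and $\|v\|_{\Sigma_i^{-1}}=1$. Under $\mathbb Q$, the densities of $(\theta,X)$ and $(\theta+v,X)$ overlap in mass at least $c$. Every denoiser therefore errs by at least $1/2$ in the weighted norm with probability at least $c/2$. This remains true, up to $o(1)$, under the actual law. Index $i$ thus contributes at least a positive constant to (8).

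For $\mathcal R_2$, take $v$ of Euclidean length $1/2$ along a top eigenvector of $\Sigma_i$. The same argument applies because $\lambda_{\max}(\Sigma_i)\in[\bar\sigma^{-1},\bar\sigma]$.

For density estimation, Markov's inequality under $\mathbb Q$ gives $\hat f_i(X)\le L^{1/3}u_i(X)$ with probability $1-o(1)$. Combining this with (9), we get $\hat f_i(X)\le L^{-1/3}f_{G,i}(X)$ with probability $1-o(1)$ under the actual law. Hence $\mathbb E\int(\hat f_if_{G,i})^{1/2}=o(1)$.

Summing over $i\notin\mathcal J$ shows that each risk is at least $cK/n$ in this case.

### A.5 Lower bound by aliasing

Now assume $|\mathcal J^c|<K/2$. A score responds only weakly to frequencies deep inside its ellipsoid. The following lemma shows that this loss of sensitivity is harmless in aggregate.

**Lemma 4.** *Let $0\prec P_i\preceq I$ be finitely many matrices. Put $g_i(\xi)=e^{-\xi^\top P_i\xi}$ and $W=\sum_ig_i$. For every $N>0$,*

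$$\int\frac{\sum_iq_ig_i}{N+W}\ge\frac14\int\frac W{N+W}$$

*in each of the following cases:*

- *$q_i(\xi)=\xi^\top(P_i-P_i^2)\xi$ and $\operatorname{tr}P_i\le d-\frac12$ for all $i$;*
- *$q_i(\xi)=\xi^\top P_i^2\xi$ and $\operatorname{tr}P_i\ge\frac12$ for all $i$.*

*Proof.* Put $\ell=\log(1+W/N)$ and $p=W/(N+W)$, so that $p\le\ell$. Integration by parts gives

$$\int\frac{\sum_i(\xi^\top P_i\xi)g_i}{N+W}=-\frac12\int\xi\cdot\nabla\ell=\frac d2\int\ell. \tag{10}$$

Since $\Delta g_i=(4\xi^\top P_i^2\xi-2\operatorname{tr}P_i)g_i$, it also gives

$$\int\frac{\sum_i(\xi^\top P_i^2\xi)g_i}{N+W}=\frac14\int\|\nabla\ell\|_2^2+\frac12\int\frac{\sum_i(\operatorname{tr}P_i)g_i}{N+W}. \tag{11}$$

The second case follows from (11).

For the first, let $\kappa=d-\frac12$. Convexity of log-sum-exp gives $\Delta\log W\ge-2\kappa$. Moreover, $\nabla\ell=p\nabla\log W$ and $\nabla(\ell-p)=p^2\nabla\log W$. Therefore

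$$\int\|\nabla\ell\|_2^2=-\int(\ell-p)\,\Delta\log W\le2\kappa\int(\ell-p).$$

So (11) is at most $\frac\kappa2\int\ell$. Subtracting it from (10) leaves at least $\frac14\int\ell\ge\frac14\int p$. ∎

**Rescaling.** Let $M=A\sqrt L$ for a large constant $A$. Call a quantity *negligible* if it is $O(n^{-A'})$, where $A'$ can be made arbitrarily large by increasing $A$.

Multiply the signals and observations by $M$. Priors may now occupy $MB$, and the covariances are $S_i=M^2\Sigma_i$. The weighted loss is unchanged, and the Euclidean loss is multiplied by $M^2$. Define

$$P_i=(I+S_i^{-1})^{-1},\qquad \mu_i(x)=(I-P_i)x,\qquad \nu_i=\varphi_{I+S_i},\qquad g_i(\xi)=e^{-\xi^\top P_i\xi}.$$

Then

$$\varphi_I(\theta)\varphi_{S_i}(x-\theta)=\nu_i(x)\varphi_{P_i}(\theta-\mu_i(x)),\qquad (I-P_i)S_i(I-P_i)=P_i-P_i^2,$$

and $\|\xi\|_i^2\le\xi^\top P_i\xi\le M^2\|\xi\|_i^2$.

Say that $i\in\mathcal J$ *sees* $\xi$ if $\xi^\top P_i\xi\le M^2$. In that case $\xi\in ME_i$. By Lemma 1, the sum of $(1+\|\xi\|_{P_i})g_i(\xi)^{1/2}$ over the unseen points of any 1-separated set is negligible.

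**The lattice prior.** Choose a prime $N\in[KL^{d+4},2KL^{d+4}]$ and put $b=4M$. Fix $z\in\{0,\dots,N-1\}^d$ and $s\in[0,b)^d$; we will average over both later. Let $\lambda$ put mass $(2\pi/b)^d/N$ on each labeled point

$$\theta=\frac{2\pi}b\Big(m+\frac{kz}N\Big),\qquad m\in\mathbb Z^d,\quad k\in\{0,\dots,N-1\}.$$

For $\chi\in\mathbb Z_N$, put $u_\chi=e^{\mathrm is\cdot\theta+2\pi\mathrm i\chi k/N}$. For $l\in\mathbb Z^d$, put $\xi_l=s+bl$. Poisson summation in $m$, followed by averaging in $k$, gives for every Gaussian function $\phi$

$$\int\phi\,u_\chi\,d\lambda=\sum_{l:\ l\cdot z\equiv\chi\ ({\rm mod}\ N)}\ \int\phi(\theta)e^{\mathrm i\xi_l\cdot\theta}d\theta. \tag{12}$$

The case $s=0$, $\chi=0$ gives $\int\phi\,d\lambda$.

Fix a smooth function $\Psi$ with $|\Psi|\le1/2$, $|\Psi'|\le1$, and $\Psi(t)=t$ for $|t|\le1/4$. For $a\in\mathbb C^N$, define the prior

$$dG_a\propto\mathbf 1_{MB}\,\varphi_I\,\omega_a\,d\lambda,\qquad \omega_a=1+\Psi\Big(\operatorname{Re}\sum_\chi a_\chi u_\chi\Big).$$

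By Poisson summation, $\varphi_I\lambda$ and $\varphi_{2I}\lambda$ give each label $k$ mass $(1+o(1))/N$. Comparing the two shows that $\varphi_I\lambda$ has negligible mass outside $MB$. Hence the normalizing constant lies in $[1/3,2]$, and each label has $G_a$-probability at most $C/N$.

Give the real and imaginary parts of the $a_\chi$ independent $\mathcal N(0,1/(NM^2))$ laws. The event

$$\mathcal E=\Big\{\max_k\Big|\sum_\chi a_\chi e^{2\pi\mathrm i\chi k/N}\Big|<\frac14\Big\}$$

fails with probability at most $Ne^{-M^2/32}$, which is negligible. On $\mathcal E$, the weight $\omega_a$ is affine in $a$.

**Observations that do not resolve the lattice.** Call $i\in\mathcal J$ *flat* if it sees no $bl$ with $l\ne0$ and $l\cdot z\equiv0$. Put

$$T_i\omega(x)=\int_{MB}\varphi_{P_i}(\theta-\mu_i(x))\,\omega\,d\lambda,$$

so that $f_{G_a,i}\propto\nu_i\,T_i\omega_a$.

Let $i$ be flat. By (12), $\int\varphi_{2P_i}(\theta-y)\,d\lambda\le2$ for all $y$. Also,

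$$(1+\|y\|_{P_i^{-1}})\varphi_{P_i}(y)\le Ce^{-\|y\|_{P_i^{-1}}^2/8}\varphi_{2P_i}(y).$$

Since $P_i-P_i^2\preceq P_i$, these two bounds imply

$$|T_i\omega|+\|\nabla T_i\omega\|_{S_i}\le C\|\omega\|_\infty. \tag{13}$$

They also show that truncation to $MB$ has negligible effect on the set $\Omega_i=\{x:\|\mu_i(x)\|_2\le M/2\}$. Under $\nu_i$ we have $\mu_i(X)\sim\mathcal N(0,I-P_i)$, so $\Omega_i^c$ has negligible mass. On $\Omega_i$, (12) gives $T_i\omega_a\in[1/3,2]$ and

$$T_iu_\chi(x)=\sum_{\substack{l\cdot z\equiv\chi\\ i\text{ sees }\xi_l}}g_i(\xi_l)^{1/2}e^{\mathrm i\xi_l\cdot\mu_i(x)}+\text{negligible}. \tag{14}$$

The gradient of the error is also negligible in the $S_i$-norm.

**Control of the Fisher information.** Consider a direction $v\in\mathbb C^N$. Any observation has at most the information of its labeled signal. By Parseval's identity in $k$, this is at most $C\|v\|_2^2$ for every $a$.

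For flat $i$ and $a\in\mathcal E$, the information is at most

$$C\int_{\Omega_i}\Big|\sum_\chi v_\chi T_iu_\chi\Big|^2\nu_i+\text{negligible}\cdot\|v\|_2^2.$$

Here we bounded a variance by a second moment, and used $|\partial_v\log T_i\omega_a|\le2\sqrt N\|v\|_2$ outside $\Omega_i$.

If $i$ sees two distinct frequencies with difference $\delta$, then $\delta^\top P_i\delta\le4M^2\le\|\delta\|_2^2/4$. The corresponding exponentials in (14) therefore have $L^2(\nu_i)$ inner product at most $e^{-3\|\delta\|_2^2/8}$. Their Gram matrix has row sums at most 2.

Let $n_0$ count the indices that are not flat, including those outside $\mathcal J$. Put

$$Q_\chi=\sum_{l\cdot z\equiv\chi}\ \sum_{i\in\mathcal J:\ i\text{ sees }\xi_l}g_i(\xi_l).$$

The information in the law of $a$, plus the expected information in the data, is then bounded by a diagonal matrix. Its entry for each real coordinate of $a_\chi$ is

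$$J_\chi=C(NM^2+n_0+Q_\chi).$$

**Control of the score sensitivity.** Let $Y$ be the gradient in $a$ of the joint log density. For a bounded smooth function $\psi(a)$ with bounded gradient, and any square-integrable estimator $\hat\psi$, integration by parts gives $\mathbb E[(\hat\psi-\psi)Y]=\mathbb E\nabla\psi$. Cauchy–Schwarz yields the van Trees bound

$$\mathbb E(\hat\psi-\psi)^2\ge\sum_\chi\frac{(\mathbb E\,\partial_{\operatorname{Re}a_\chi}\psi)^2+(\mathbb E\,\partial_{\operatorname{Im}a_\chi}\psi)^2}{J_\chi}.$$

Apply this to each coordinate of $S_i^{1/2}\nabla\log T_i\omega_a(x)$, for flat $i$ and $x\in\Omega_i$. The remaining part $\nabla\log\nu_i$ of the score does not depend on $a$.

Put $\beta_i(x)=\mathbb E[\mathbf 1_{\mathcal E}/T_i\omega_a(x)]\ge1/3$. By (13), the contribution of $\mathcal E^c$ is negligible. Summed over coordinates, the numerator for $\chi$ is therefore $\|\nabla(\beta_iT_iu_\chi)\|_{S_i}^2$, up to a negligible error.

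Suppose $\xi_l$ is the only frequency seen by $i$ with $l\cdot z\equiv\chi$. In this case, say that $l$ is *alone* for $i$. Since $\beta_i$ is real,

$$\big\|\nabla(\beta_ie^{\mathrm i\xi_l\cdot\mu_i})\big\|_{S_i}^2=\beta_i^2\,q_i(\xi_l)+\|\nabla\beta_i\|_{S_i}^2,\qquad q_i(\xi):=\xi^\top(P_i-P_i^2)\xi.$$

Now use (14) and integrate over $\Omega_i$, where $f_{G_a,i}\ge c\nu_i$. The Bayes value of the terms of (8) with $i\in\mathcal J$ is at least

$$c\sum_{i\in\mathcal J}\ \sum_{l:\ i\text{ sees }\xi_l}\frac{\mathbf 1\{i\text{ flat},\ l\text{ alone for }i\}\ q_i(\xi_l)g_i(\xi_l)}{NM^2+n_0+Q_{l\cdot z}}-1. \tag{15}$$

For the Euclidean loss, the same calculation holds with $q_i(\xi)=\xi^\top P_i^2\xi$, because $S_i(I-P_i)=P_i$. The errors remain negligible because $S_i^2\preceq\bar\sigma M^2S_i$.

**Averaging over the lattice.** Let $z$ be uniform, and put $W=\sum_{i\in\mathcal J}g_i$. Seen frequencies have length at most $MKL^{d+3}$. Their indices therefore differ by less than $N$, and two distinct indices have the same residue $l\cdot z$ with probability exactly $1/N$.

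Fix a pair $(i,l)$ in (15). Lemma 1(b), applied to the frequency lattices divided by $M$, gives the following bounds.

- The probability that $i$ is not flat, or that $l$ is not alone for $i$, is at most $CD_i/N$.
- The probability that $Q_{l\cdot z}>W(\xi_l)+N$ is at most $CK/N$. Indeed, on this event the summands of (4) belonging to the other indices with residue $l\cdot z$ total at least one. Their expected total is at most $CK/N$.
- The same argument for residue zero, on the unshifted lattice, shows that $n_0>N+K$ has probability at most $CK/N$.

All three probabilities are $o(1)$. Averaging (15) over $z$, and then over uniform $s$, bounds the worst-case total loss on $\mathcal J$ from below by

$$cM^{-d-2}\int\frac{\sum_{i\in\mathcal J}q_ig_i}{N+W}\,d\xi-C. \tag{16}$$

**Evaluating the integral.** Let $\mathcal J'=\{i\in\mathcal J:\lambda_{\min}(S_i)\le1\}$ and $W'=\sum_{\mathcal J'}g_i$. On $\mathcal J'$ we have $\operatorname{tr}P_i\le d-\frac12$. In the Euclidean case we also have $\operatorname{tr}P_i\ge\frac12$. Thus Lemma 4 applies to $\mathcal J'$ for either loss.

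The other indices of $\mathcal J$ have $P_i\succeq I/2$, so $W\le W'+1$ outside $MB$. Inside $MB$ we have $q_i\le M^2$. The integral in (16) is therefore at least

$$\frac18\int\frac{W'}{N+W'}-M^{d+2}.$$

Since $g_i\ge e^{-1}$ on $E_i/M$,

$$\int\frac{W'}{N+W'}\ge\frac{cK}{M^dN}\int\min\Big\{1,\sum_{i\in\mathcal J'}\frac{\mathbf 1_{E_i}}{K+D_i}\Big\}\ge\frac{cK}{M^dN}\Big(\frac K2-(2M)^d\Big).$$

The last step uses (2). The indices outside $\mathcal J$ contribute at most $K/2$ to that integral, and those in $\mathcal J\setminus\mathcal J'$ have $E_i\subseteq2MB$.

It follows that (16) is at least $cKL^{-2d-5}-C$. This proves the lower bound for $\mathcal R_{\rm F}$. Undoing the rescaling costs one more factor of $L$ for $\mathcal R_2$.

Finally, given density estimates $\hat f_i$, choose priors $H_i$ on $B$ that minimize $\mathfrak H(\hat f_i,f_{H_i,i})$ to within $1/n$. Then

$$\mathfrak H(f_{H_i,i},f_{G,i})\le2\,\mathfrak H(\hat f_i,f_{G,i})+1/n.$$

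Since $D_i\le n^2$ on $\mathcal J$, inequality (7) applies to the score estimates $s_{H_i,i}$. Hence $cKL^{-2d-5}-C\le CL^3n\mathcal R_{\rm H}+C$. This completes the proof of Theorem 1. ∎

### A.6 Proof of Theorem 2

**Part 1.** Equation (2) gives $K\le\sum_iD_i/K$.

**Part 2.** If $h>3K$, then more than $3K$ indices have $D_i\ge2K$, contradicting Lemma 1(a).

For the upper bound, at most $h$ indices have $D_i\ge h+1$, and each contributes at most one to (2). In a common eigenbasis, all the other ellipsoids lie in

$$\Big\{\xi:\prod_{j=1}^d\max(1,|\xi_j|)\le h+1\Big\}.$$

This set has volume at most $Ch\log^{d-1}(2h)$.

**Part 3.** All ellipsoids lie in $\alpha B$, so $K\le\alpha^d$. Together with Part 1 and $K<n$, this gives $K\le K_0$.

The function $w(\xi)=\mathbb P(\xi\in E_1)$ is radial and nonincreasing, with integral $D$. On $\{\|\xi\|_2\ge\alpha/2\}$ it is therefore at most $2^dD/\alpha^d$. Its integral over this region is at least $cD$, because the longest semiaxis of $E_1$ is $\alpha$.

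A sum $Y$ of independent $[0,1]$-valued variables satisfies $\mathbb E\min(1,Y)\ge1-\mathbb Ee^{-Y}\ge c\min(1,\mathbb EY)$. Hence

$$\mathbb EF(K_0)\ge c\int\min\Big\{1,\frac{nw}{K_0+D}\Big\}\ge c\min\Big\{\alpha^d,\frac{nD}{K_0+D}\Big\}\ge cK_0.$$

Deleting one ellipsoid decreases $F(K_0)$ by at most one. By concavity of $\min(1,\cdot)$, these $n$ decreases sum to at most $F(K_0)$. The Efron–Stein inequality then gives $\operatorname{Var}F(K_0)\le\mathbb EF(K_0)$. By Chebyshev's inequality, $F(K_0)\ge cK_0$ with probability at least $1-C/K_0$. On this event, $K=F(K)\ge F(K_0)\ge cK_0$. ∎
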